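\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\train}{\mathsf{T}}
\newcommand{\held}{\mathsf{H}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Shadow Tomography with Entangled Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadow tomography estimates $m$ observables of a $d$-dimensional quantum state from a number of copies that is polylogarithmic in $m$ and $d$. The known analyses need the copies to be independent. For a source that may correlate or entangle its outputs, the existing reductions to the independent case give worst-case bounds that are polynomial in $m$ or in $d$.

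We show that independence is not needed. Given $O(\sqrt{\log d}\,\log m/\alpha^3)$ registers in an \emph{arbitrary} joint state, our mechanism measures a random half of them and predicts, to within $\alpha$, the values of $m$ adaptively chosen observables on the other half. This is the rate recently obtained for independent copies. We also give a dimension-free bound of $\tilde O(\sqrt m/\alpha^2)$. For many-body states in which averages concentrate, the same mechanism estimates the true expectation values from a single copy.
\end{abstract}

\section{Introduction}

To learn about a quantum device, we measure some of the systems it produces and draw conclusions about the others. Learning a full description of a system takes a number of copies that is exponential in its number of qubits. \citet{Aar18} discovered that \emph{prediction} is far cheaper: the expectation values of exponentially many observables can be estimated from polynomially many copies. This task is called \emph{shadow tomography}. When each observable may depend on the earlier estimates, it is the quantum form of adaptive data analysis \citep{DFHPRR15a}.

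These guarantees assume that the device produces a tensor power $\rho^{\otimes n}$. A real device drifts and has memory, and an untrusted one may entangle its outputs on purpose. We ask whether the exponential savings survive when nothing is assumed about the source.

We use an adaptive version of the model of \citet{FKMO24}. An \emph{observable} is a Hermitian operator of norm at most $1$. A mechanism and an adversary play the following game.
\begin{enumerate}
\item The adversary prepares any state of $2n$ registers of dimension $d$, arranged in $n$ pairs. They may be entangled with a private register $E$, which the adversary keeps.
\item Fair coins $z\in\{0,1\}^n$, hidden from both players, select one register from each pair. The mechanism receives these $n$ \emph{training} registers. Nobody touches the $n$ \emph{held-out} registers.
\item In each round $t=1,\dots,m$:
\begin{itemize}
\item The adversary chooses an observable $A_t$ on $\C^d$, using the earlier answers and any measurement of $E$.
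\item The mechanism measures the training registers and returns a number $a_t$.
\end{itemize}
\end{enumerate}

The \emph{record} $Y$ consists of $z$ and all measurement outcomes of both players. Let $\omega_Y$ be the final state of the held-out registers given $Y$, and let $\rho_Y$ be the average of its $n$ single-register marginals. So $\rho_Y$ is the state of a random system left over at the end of the experiment. The mechanism is \emph{$(\alpha,\beta)$-accurate} if, against every adversary, with probability at least $1-\beta$ it answers all queries and
\[
\max_{t\le m}\,|a_t-\tr(A_t\rho_Y)|\le\alpha .
\]

On the input $\rho^{\otimes 2n}$ we have $\rho_Y=\rho$, and the game is ordinary online shadow tomography. For this case \citet{AR19} gave a mechanism based on differential privacy, and \citet{BO21} improved their bound to $\tilde O(\log^2m\log d/\alpha^4)$. Recently \citet{COPW26} matched the rates that differential privacy yields for classical i.i.d.\ data \citep{BNSSSU16}, namely $\sqrt{\log d}\,\log m/\alpha^3$ and $\sqrt m/\alpha^2$.

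For general inputs, \citet{FKMO24} showed how to convert i.i.d.\ learning algorithms into algorithms that need no independence. For algorithms that measure many registers jointly, their conversion costs a factor polynomial in $d$, which cancels the exponential savings. This leaves open whether a bound polylogarithmic in both $m$ and $d$ is possible for general sources. To our knowledge the question was open even for observables fixed in advance.

\subsection{Our Contributions}

We answer this question positively, for adaptive queries and at the i.i.d.\ rate above. We then show that for weakly correlated sources the conditioning on the record can be removed. Throughout, $d\ge2$, $\alpha,\beta\in(0,1/2]$, and $C_0$ is a sufficiently large absolute constant.

\subsubsection{Arbitrary Sources}

The following example explains both the definition of accuracy and the difficulty.

\begin{example}\label{ex:ghz}
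Consider the input $(|0\rangle^{\otimes 2n}+|1\rangle^{\otimes 2n})/\sqrt2$. To the mechanism it looks like one of the two i.i.d.\ inputs $|0\rangle^{\otimes 2n}$ and $|1\rangle^{\otimes 2n}$, chosen at random. An accurate mechanism will therefore answer the query $\proj0$ with a number near $0$ or near $1$, although the unconditional value is $1/2$. That answer is a correct prediction for the held-out registers, because the measurement has collapsed their state.
\end{example}

The usual analyses of shadow tomography show that a noisy measurement of an average hardly changes a product state. In Example~\ref{ex:ghz}, every accurate measurement changes the state substantially. Moreover, the target $\rho_Y$ depends on the whole interaction, so an answer that is correct when given could become wrong later. Our main result is that neither problem affects the rate.

\begin{theorem}\label{thm:main}
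There is an $(\alpha,\beta)$-accurate mechanism for $m$ adaptively chosen observables whenever
\[
n\ \ge\ C_0\,\frac{\sqrt{\log d}}{\alpha^3}\,\log\frac m\beta\,\log\frac1\beta .
\]
\end{theorem}

With no restriction on the dimension, the number of queries can still be nearly quadratic in $n$.

\begin{theorem}\label{thm:dimfree}
Let $q=\lceil\log_2(2/\alpha)\rceil$. There is an $(\alpha,\beta)$-accurate mechanism for $m$ adaptively chosen observables whenever
\[
n\ \ge\ C_0\,\frac{\sqrt{mq}}{\alpha^2}\,\log\frac {mq}\beta\,\log\frac1\beta .
\]
\end{theorem}

Both mechanisms access the data only through noisy threshold tests, each of which either \emph{clicks} or stays \emph{silent}. Both theorems follow from one transfer theorem for such tests (Theorem~\ref{thm:transfer}), whose proof has three steps.
\begin{enumerate}
\item We choose the test so that it satisfies an exact operator identity. The identity charges the disturbance of any few registers to the event that the test clicks, whatever the joint state is.
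\item We replace the coins $z$ by qubits in the state $|+\rangle$. These qubits are in a product state even though the data is not. We show that few of them are ever flipped to $|-\rangle$, and that while this holds the two halves agree on \emph{every} observable.
\item We imagine an auditor who checks each conclusion of the mechanism on the held-out half. Its measurements commute with those of both players, so we may schedule them as we like. If it runs during the game, step 2 shows that it rarely objects. If it runs after the game, it detects any conclusion that is wrong for the final state.
\end{enumerate}

\begin{remark}
We do not claim that these bounds are optimal. In particular, for i.i.d.\ inputs and observables fixed in advance, a polylogarithmic bound with no dependence on $d$ is now known \citep{JHL26}. We do not know whether that holds for arbitrary sources.
\end{remark}

\subsubsection{Concentrated Sources}

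If the registers are the sites of a many-body state $\rho$, one may want the expectation values in $\rho$ itself. Example~\ref{ex:ghz} shows that this requires an assumption. It suffices that the average of each \emph{fixed} observable over the sites has Gaussian tails. This holds for product states, for outputs of constant-depth circuits, and for high-temperature Gibbs states of local Hamiltonians \citep{KS20}.

\begin{theorem}[informal]
Suppose that site averages in $\rho$ are sub-Gaussian with variance proxy $O(1/n)$. A single copy of $\rho$ on $\tilde O(\log d\,\log m/\alpha^4)$ sites suffices to estimate the site averages of $m$ adaptively chosen observables to within $\alpha$.
\end{theorem}

The precise statement is Theorem~\ref{thm:conc}.

\subsection{Comparison to \citet{FKMO24}}

In the model of \citet{FKMO24}, the registers are permuted at random and one is kept for testing. Predictions are judged against its state given the learner's classical data. Our theorems apply to that model: on a permutation-invariant input with no register $E$, the state $\omega_Y$ does not depend on $z$, and every held-out register has state $\rho_Y$. The results compare as follows.
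\begin{enumerate}
\item Their overhead is polylogarithmic in $d$ for algorithms with non-adaptive single-copy measurements, such as classical shadows \citep{HKP20}. For worst-case observables, however, single-copy measurements need $\tilde\Omega(\min\{m,d\})$ copies even on i.i.d.\ inputs \citep{CCHL21}. For other algorithms their overhead is polynomial in $d$. So for $k$-qubit registers and $2^{\Theta(k)}$ worst-case observables, both routes need $2^{\Omega(k)}$ registers at constant accuracy and confidence. Theorem~\ref{thm:main} needs $O(k^{3/2})$.
\item We allow the observables to be chosen adaptively, by an adversary that is entangled with the data.
\item Their reduction covers general learning problems, whereas our argument is specific to estimating expectation values. Some such restriction is necessary: in Section~\ref{sec:negative} we give a task that takes $O(1)$ independent copies but $\Omega(d)$ arbitrary registers.
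\end{enumerate}

\subsection{Other related works}

For i.i.d.\ inputs, \citet{Sin25} gave a dimension-free bound with square-root dependence on $m$, and \citet{GPSTW26} study shadow tomography through the pretty good measurement. \citet{FQR24} extended threshold search to products of non-identical states. The standard tools for removing independence are quantum de Finetti theorems. These either depend polynomially on the dimension \citep{CKMR07} or restrict the measurements \citep{BH13}, and we use none of them. For recent progress on classical adaptive data analysis, see \citet{GLLMWYZ26}.

Several of our ingredients are borrowed. The reduction from estimation to threshold tests is private multiplicative weights \citep{HR10}, in the matrix form used by \citet{ACHKN18}, \citet{AR19} and \citet{BO21}. Our test has the form of the photon-counting instrument of \citet{SD81}. Studying generalization through the coins that split a paired sample is the approach of \citet{SZ20}. \citet{COPW26} measure the damage to an i.i.d.\ state through a quantum Efron--Stein decomposition, and our count of flipped coins is similar bookkeeping, applied to the coins instead of the data. The auditor is related to the monitor of \citet{BNSSSU16}, and Lemma~\ref{lem:detect} is a quantum OR lemma in the sense of \citet{HLM17}.

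\section{Preliminaries}

\subsection{Preliminaries from quantum information}

All Hilbert spaces are finite-dimensional, $\|\cdot\|$ is the operator norm on operators, and $\re X=(X+X^\dagger)/2$. For Hermitian $X$, let $\one[X>x]$ be the spectral projector on eigenvalues above $x$, and let $\Pr_\omega[X>x]=\tr(\omega\,\one[X>x])$. We call the factors of a space $\mathcal K^{\otimes n}$ \emph{sites}. For an operator $b$ on $\mathcal K$, let $b^{(i)}$ be $b$ acting on site $i$, and let $\bar b=\frac1n\sum_ib^{(i)}$.

An \emph{instrument} is a finite family of completely positive maps $\M_y$ whose sum preserves the trace. On a state $\omega$ it gives outcome $y$ with probability $\tr\M_y(\omega)$ and leaves a state proportional to $\M_y(\omega)$. The dual maps are defined by $\tr(G\M_y(\omega))=\tr(\M_y^*(G)\omega)$, and they preserve the semidefinite order. The adversary acts on $E$ by finitely many instruments, which also supply its randomness.

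Let $b$ be an observable, $0<\eps\le1$ and $w=e^{\eps b/2}$. Expanding $wXw^{-1}$ in iterated commutators and using $\|[b,X]\|\le2\|X\|$ gives
\begin{equation}\label{eq:conj}
\|wXw^{-1}-X\|\le(e^\eps-1)\|X\|,\qquad
\Big\|wXw^{-1}-X-\frac\eps2[b,X]\Big\|\le\eps^2\|X\|.
\end{equation}

\subsection{Preliminaries on online learning}

We use the regret bound for matrix multiplicative weights \citep{AK07,ACHKN18}. Its short proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:mmw}
Let $C_1,\dots,C_K$ be observables on $\C^d$ and let $0<\eta\le1$. Let $\sigma_k$ be the state proportional to $\exp(\eta\sum_{i<k}C_i)$. Then every state $\rho$ satisfies
\[
\sum_{k=1}^K\tr\big(C_k(\rho-\sigma_k)\big)\le\eta K+\frac{\ln d}\eta .
\]
\end{lemma}

\section{Adaptive Generalization via Threshold Tests}

We first define the only measurement that our mechanisms use. It has a parameter $\eps\in(0,1]$, which plays the role of a privacy parameter.

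\begin{definition}[Threshold test]
Let $b$ be an observable on one site and let $\theta\in\mathbb R$. Put
\[
L=\exp\Big(\frac{\eps n}2(\bar b-\theta)\Big),\qquad N=e^{-L^2/2}.
\]
The \emph{test $(b,\theta)$} is the instrument with outcomes \emph{silent} $(0)$ and \emph{click} $(1)$ given by
\[
\M_0(\omega)=N\omega N,\qquad
\M_1(\omega)=\int_0^1Le^{-\tau L^2/2}\,\omega\,e^{-\tau L^2/2}L\,d\tau .
\]
We call $N$ its \emph{silent operator}. The \emph{conclusion} of the test is the pair $(b,\theta)$ if it is silent, and the pair $(-b,-\theta)$ if it clicks.
\end{definition}

This is an instrument because $\M_0^*(I)=e^{-L^2}$ and $\M_1^*(I)=I-e^{-L^2}$. A conclusion $(b',\theta')$ should be read as ``the average of $b'$ is at most about $\theta'$''.

\begin{definition}[Strategy]
A \emph{$(T,K)$-strategy} consists of an initial state as in the game, followed by a finite decision tree that does not depend on $z$. Each internal node applies either a test to the training registers or an instrument to $E$, and branches on the outcome. Every path contains at most $T$ tests and at most $K$ clicks. The record $Y$ consists of $z$ and the path taken.
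\end{definition}

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $T,K\ge1$ be integers and let $\gamma,\beta\in(0,1/2]$. Set
\[
\ell=\Big\lceil\ln\frac{16}\beta\Big\rceil,\qquad s=\frac\gamma{8\ell},\qquad\eps=\frac s{64\sqrt{K+1}},
\]
and suppose that
\begin{equation}\label{eq:n}
n\ \ge\ \frac1{\eps s}\Big(2+\frac{\ln T}\ell\Big)\ =\ \frac{2^{12}\sqrt{K+1}\;\ell\,(2\ell+\ln T)}{\gamma^2}.
\end{equation}
Then for every $(T,K)$-strategy, with probability at least $1-\beta$, every conclusion $(B,\theta)$ on the path taken satisfies $\tr(B\rho_Y)\le\theta+\gamma$.
\end{theorem}

We prove this in the next three subsections and then derive Theorems~\ref{thm:main} and~\ref{thm:dimfree}.

\subsection{Properties of the Test}

The lemmas of this subsection hold for every site space and every state. The first says that a conclusion is true at the moment it is drawn.

\begin{lemma}\label{lem:instant}
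Apply a test, let $(b',\theta')$ be its conclusion, and then measure $\bar b'$. For every $u>0$, the result exceeds $\theta'+u$ with probability at most $e^{-\eps nu}$.
\end{lemma}

\begin{proof}
All Kraus operators of the test $(b,\theta)$ are functions of $\bar b$, so we may measure $\bar b$ first. Given the result $x$, the test is silent with probability $e^{-y}$, where $y=e^{\eps n(x-\theta)}$. The event in question occurs if $x>\theta+u$ and the test is silent, or if $x<\theta-u$ and it clicks. Use $e^{-y}\le1/y$ in the first case and $1-e^{-y}\le y$ in the second.
\end{proof}

The next identity is the reason for our choice of test.

\begin{lemma}\label{lem:identity}
For every test and every Hermitian $G$,
\[
G=\M_0^*(G)+\M_1^*\big(\re(LGL^{-1})\big).
\]
\end{lemma}

\begin{proof}
We have $\frac12(L^2G+GL^2)=L\re(LGL^{-1})L$. Therefore
\[
-\frac d{d\tau}\Big(e^{-\tau L^2/2}Ge^{-\tau L^2/2}\Big)=e^{-\tau L^2/2}L\,\re(LGL^{-1})\,Le^{-\tau L^2/2}.
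\]
Integrate over $\tau\in[0,1]$.
\end{proof}

The operator $L$ is a scalar multiple of $w^{\otimes n}$, where $w=e^{\eps b/2}$. Conjugation by $L$ therefore acts on each site separately. If $g$ is positive definite and $G=g^{\otimes k}$ acts on any $k$ sites, then on these sites
\begin{equation}\label{eq:product}
G^{-1/2}\,LGL^{-1}\,G^{-1/2}=(I+D)^{\otimes k},\qquad D=g^{-1/2}(wgw^{-1}-g)g^{-1/2}.
\end{equation}

We use this first to show that a run of silent tests, however long, cannot hide a violation that was present at the start.

\begin{lemma}\label{lem:detect}
Let $N_1,\dots,N_p$ be the silent operators of tests $(b_1,\theta_1),\dots,(b_p,\theta_p)$, and let $V=N_p\cdots N_1$. Let $0<\mu\le\min\{\eps n,1/(16\eps)\}$. For every state $\omega$, every $t\le p$ and every $u>0$,
\[
\Pr\nolimits_\omega[\bar b_t>\theta_t+u]\ \le\ 1-\tr(V\omega V^\dagger)+2e^{-\mu u/2}.
\]
\end{lemma}

\begin{proof}
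Let $G=e^{-\mu(\bar b_t-\theta_t)}$. This is a scalar multiple of $g^{\otimes n}$, where $g=e^{-\lambda b_t}$ and $\lambda=\mu/n\le1$. Consider \eqref{eq:product} for any one of the tests. Applying \eqref{eq:conj} to $X=g-I$ gives
\[
\|D\|\le e^\lambda(e^\lambda-1)(e^\eps-1)\le9\lambda\eps .
\]
Hence $\|(I+D)^{\otimes n}-I\|\le e^{9\mu\eps}-1\le e^{9/16}-1<1$, and so $\re(LGL^{-1})\succeq0$. Lemma~\ref{lem:identity} now gives $N_iGN_i\preceq G$ for every $i$.

Since $\mu\le\eps n$, we have $\exp(-e^{\eps nx})\le e^{-\mu x}$ for all real $x$. Thus $N_t^2\preceq G$. The operators $N_i$ are contractions, so
\[
V^\dagger V\ \preceq\ N_1\cdots N_{t-1}\,N_t^2\,N_{t-1}\cdots N_1\ \preceq\ G .
\]
Put $\Pi=\one[\bar b_t>\theta_t+u]$ and $\xi=e^{-\mu u/2}$. Then $\|V\Pi\|^2\le\|\Pi G\Pi\|\le\xi^2$. For a unit vector $\psi$ with $\|\Pi\psi\|^2=y$ we get
\[
\|V\psi\|^2\le\big(\sqrt{1-y}+\xi\sqrt y\big)^2\le1-y+2\xi .
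\]
This proves the lemma for pure states. The general case follows by linearity.
\end{proof}

\subsection{Splitting the Sample in Superposition}\label{sec:selectors}

We now describe a strategy in an equivalent way. Replace each coin $z_i$ by a \emph{selector} qubit, initially in the state $|+\rangle$, where $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. Site $i$ now consists of the $i$th selector and the $i$th pair, so $\mathcal K=\C^2\otimes\C^d\otimes\C^d$. For an observable $B$ on $\C^d$, define the site observables
\begin{align*}
B^\train&=\proj0\otimes B\otimes I+\proj1\otimes I\otimes B,\\
B^\held&=\proj0\otimes I\otimes B+\proj1\otimes B\otimes I .
\end{align*}
They apply $B$ to the training register and to the held-out register, respectively. Every $A^\train$ commutes with every $B^\held$.

Replace each test $(A,\theta)$ of the strategy by $(A^\train,\theta)$, and obtain $z$ by measuring the selectors in the standard basis at the very end. This measurement commutes with all earlier operations, so it could equally be made first. Hence the law of $Y$ and the states $\omega_Y$ are unchanged.

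Let $P=\proj-\otimes I\otimes I$. The operator $F=\sum_iP^{(i)}$ counts the \emph{flipped} selectors. Initially $F=0$, whatever the state of the data. We show that $F$ stays small.

\begin{lemma}\label{lem:flips}
Start with all selectors in the state $|+\rangle$. Run a finite decision tree of tests with arbitrary site observables and of instruments on $E$, with at most $K'\ge1$ clicks on every path. Then measure $F$. For all integers $1\le k\le r$,
\[
\Pr[F>r]\le2\left(\frac{4e\,k^2\eps^2K'n}{r+1}\right)^k .
\]
\end{lemma}

\begin{proof}
We may assume $r<n$, since $F\preceq nI$. Put
\[
c=4k^2\eps^2K',\qquad g=cI+P,\qquad x=\frac\eps{\sqrt c}=\frac1{2k\sqrt{K'}}\le\frac12 .
\]
Fix a set $J$ of $k$ sites and let $G=g^{\otimes k}$ act on $J$.

Consider \eqref{eq:product} for any test $(b,\theta)$. By \eqref{eq:conj},
\[
wgw^{-1}-g=\frac\eps2[b,P]+R,\qquad\|R\|\le\eps^2 .
\]
The commutator $[b,P]=(I-P)bP-Pb(I-P)$ is anti-Hermitian and has norm at most $1$. It is off-diagonal with respect to $P$, so $g^{-1/2}[b,P]g^{-1/2}=[b,P]/\sqrt{c(1+c)}$. Also $\|g^{-1/2}Rg^{-1/2}\|\le\eps^2/c=x^2$. It follows that
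\[
\|\re D\|\le x^2,\qquad\|D\|\le\frac x2+x^2\le x .
\]
In the expansion of $(I+D)^{\otimes k}$, the terms with at least two factors $D$ have total norm at most $e^{kx}-1-kx\le k^2x^2$. Therefore
\[
\re\big((I+D)^{\otimes k}\big)\succeq(1-kx^2-k^2x^2)I\succeq\zeta I,\qquad\text{where }\zeta=1-\frac1{2K'} .
\]
So $\re(LGL^{-1})\succeq\zeta G$, and Lemma~\ref{lem:identity} gives
\[
\M_0^*(G)+\zeta\,\M_1^*(G)\preceq G .
\]

Write $\langle G\rangle$ for the expectation of $G$ in the current conditional state. By the last inequality, a test does not increase $\zeta^{\#\text{clicks}}\langle G\rangle$ on average. An instrument on $E$ leaves it unchanged on average. Its initial value is $c^k$, and $\zeta^{K'}\ge1/2$. Hence $\E\langle G\rangle\le2c^k$ at the end.

Finally, $G\succeq\prod_{i\in J}P^{(i)}$, and the sum of these products over all $J$ is $\binom Fk$. So $\E\binom Fk\le2c^k\binom nk$. By Markov's inequality,
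\[
\Pr[F>r]\le2c^k\binom nk\Big/\binom{r+1}k\le2\Big(\frac{ecn}{r+1}\Big)^k.\qedhere
\]
\end{proof}

When few selectors are flipped, the two halves agree. The right-hand side of the next inequality does not involve $B$, and this is what allows $B$ to be chosen adaptively.

\begin{lemma}\label{lem:agree}
Let $u>0$, and let $r$ be an integer with $1\le r\le u^2n/128$. For every observable $B$ on $\C^d$, the site operator $\Delta=B^\held-B^\train$ satisfies
\[
\one[\bar\Delta\ge u]\ \preceq\ 2\cdot\one[F>r]+2\cdot4^{-r}I .
\]
\end{lemma}

\begin{proof}
We have $\Delta=(\proj0-\proj1)\otimes(I\otimes B-B\otimes I)$. The first factor exchanges $|+\rangle$ and $|-\rangle$. Thus $\Delta$ is off-diagonal with respect to $P$, and $\|\Delta\|\le2$. For every unit vector $\psi$ this gives
\[
|\langle\psi,\bar\Delta\psi\rangle|\le\frac4n\sum_i\|P^{(i)}\psi\|\le4\sqrt{\frac{\langle\psi,F\psi\rangle}n}.
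\]
Let $\Pi_j=\one[F\le j]$. It follows that $\|\Pi_{2r}\bar\Delta\Pi_{2r}\|\le4\sqrt{2r/n}\le u/2$.

Each application of $\bar\Delta$ changes $F$ by one. Hence $\bar\Delta^r\Pi_r=(\Pi_{2r}\bar\Delta\Pi_{2r})^r\Pi_r$, and
\[
\big\|\one[\bar\Delta\ge u]\,\Pi_r\big\|\le u^{-r}\|\bar\Delta^r\Pi_r\|\le2^{-r}.
\]
So $\|\one[\bar\Delta\ge u]\psi\|\le2^{-r}+\|(I-\Pi_r)\psi\|$ for every unit vector $\psi$. Squaring finishes the proof.
\end{proof}

\subsection{Auditing the Held-Out Registers}

The lemmas so far concern the state at a single moment. We now show that all conclusions remain valid given the complete record.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $(B_t,\theta_t)$ be the conclusion of the $t$th test. For an integer $j\ge\ell$, define
\[
p_j(Y)=\max_t\ \Pr\nolimits_{\omega_Y}\big[\bar B_t>\theta_t+4js\big],
\]
with $p_j(Y)=0$ if the path has no tests. Our main task is to prove
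\begin{equation}\label{eq:tail}
\E p_j(Y)\le10e^{-j}.
\end{equation}
Fix $j$, and put $u=js$ and $r=\lfloor u^2n/128\rfloor$. Condition~\eqref{eq:n} gives $\eps ns\ge2$, and hence $ns^2\ge128$ and $r\ge j$. Since $j\ge\ell$, it also gives $\eps nu\ge2j+\ln T$.

We work in the description of Section~\ref{sec:selectors} and add an auditor. Immediately after the $t$th test, the auditor applies the test $(B_t^\held,\theta_t+3u)$. If this test clicks, the auditor raises an \emph{alarm} and the experiment stops. Otherwise the strategy continues as usual. We bound the probability of an alarm from above and from below.

\emph{Upper bound.} If the alarm is raised after test $t$, measure the commuting operators $\overline{B_t^\train}$ and $\overline{B_t^\held}$. At least one of the following occurs:
\[
\text{(a) }\ \overline{B_t^\train}>\theta_t+u,\qquad
\text{(b) }\ \overline{B_t^\held}<\theta_t+2u,\qquad
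\text{(c) }\ \overline{B_t^\held}-\overline{B_t^\train}\ge u .
\]
The measurement in (a) commutes with the auditor's test, so it can be made just before that test. By Lemma~\ref{lem:instant} for the strategy's $t$th test, an alarm at $t$ together with (a) has probability at most $e^{-\eps nu}$. By the same lemma for the auditor's test, so does an alarm at $t$ together with (b).

For (c), apply Lemma~\ref{lem:agree} to the state at each leaf where an alarm is raised. The total probability of an alarm together with (c) is at most $2\Pr[F>r]+2\cdot4^{-r}$, where $F$ is measured at the moment the audited experiment stops. That experiment has at most $K+1$ clicks. Lemma~\ref{lem:flips} with $k=j$ and $K'=K+1$ gives
\[
\Pr[F>r]\le2\left(\frac{4e\,j^2s^2n/4096}{j^2s^2n/128}\right)^j=2\Big(\frac e8\Big)^j\le2e^{-j}.
\]
Altogether,
\begin{equation}\label{eq:upper}
\Pr[\text{alarm}]\le2Te^{-\eps nu}+4e^{-j}+2\cdot4^{-r}\le8e^{-j}.
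\end{equation}

\emph{Lower bound.} Fix a path of the strategy, and let $N_1,N_2,\dots$ be the auditor's silent operators along it. Each $N_t$ is a function of $\overline{B_t^\held}$. So it commutes with every Kraus operator of the strategy and with the final measurement of $z$. We may therefore move all the $N_t$ to the end, keeping their order. Once $z$ is known, they act on the held-out registers as the silent operators of the tests $(B_t,\theta_t+3u)$. Writing $V_Y$ for their ordered product, we obtain
\[
\Pr[\text{no alarm}]=\E\tr\big(V_Y\,\omega_YV_Y^\dagger\big),
\]
where $Y$ and $\omega_Y$ refer to the experiment \emph{without} the auditor.

Let $\mu=2/s$. Then $\mu\le\eps n$ and $\mu\eps\le1/32$. For each $Y$, apply Lemma~\ref{lem:detect} to $\omega_Y$ and to an index $t$ that attains $p_j(Y)$. Since $e^{-\mu u/2}=e^{-j}$, averaging over $Y$ gives
\[
\E p_j(Y)\le\Pr[\text{alarm}]+2e^{-j}.
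\]
With \eqref{eq:upper}, this proves \eqref{eq:tail}.

\emph{From tails to expectations.} The mean of $\bar B_t$ in the state $\omega_Y$ is $\tr(B_t\rho_Y)$. Hence, for every $t$,
\[
\tr(B_t\rho_Y)-\theta_t\le4\ell s+4s\sum_{j\ge\ell}p_j(Y).
\]
By \eqref{eq:tail}, the sum has expectation at most $16e^{-\ell}\le\beta$. So with probability at least $1-\beta$ the sum is at most $1$. In that case the right-hand side is at most $4(\ell+1)s\le\gamma$.
\end{proof}

\subsection{Application to Shadow Tomography}

The two mechanisms below use only threshold tests. Together with any adversary, each of them forms a strategy. This remains so if the adversary is shown the outcome of every test.

\begin{proof}[Proof of Theorem~\ref{thm:dimfree}]
Answer each query $A$ by binary search, starting from the interval $[-1,1]$. Apply the test $(A,\theta)$ with $\theta$ the midpoint of the current interval. Keep the upper half after a click, and the lower half otherwise. After $q$ tests the interval has length at most $\alpha$, and we return its midpoint.

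Apply Theorem~\ref{thm:transfer} with $T=K=mq$ and $\gamma=\alpha/2$. The assumption on $n$ implies \eqref{eq:n}. With probability at least $1-\beta$, every $\tr(A_t\rho_Y)$ lies within $\alpha/2$ of the corresponding final interval, and thus within $\alpha$ of the answer.
\end{proof}

For Theorem~\ref{thm:main} we reduce the number of clicks by maintaining a hypothesis state, as in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Shadow tomography for arbitrary sources}\label{alg}
\textbf{Parameters:} $K=\lfloor16\ln d/\alpha^2\rfloor+1$, $T=2(m+K)$, $\gamma=\alpha/4$, and $\eps$ as in Theorem~\ref{thm:transfer}.

\textbf{Memory:} A $d\times d$ matrix $H$, initially $0$. We write $\sigma=e^H/\tr e^H$.

\textbf{On query $A$:}
\begin{enumerate}
\item For $C=A$ and then for $C=-A$, apply the test $(C,\ \tr(C\sigma)+3\alpha/4)$. As soon as one of them clicks, set $H\leftarrow H+\frac\alpha4C$. Abort if this was the $K$th click overall, and otherwise restart this step.
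\item When both tests are silent, return $\tr(A\sigma)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:alg}
If $n$ satisfies \eqref{eq:n} for the parameters of Algorithm~\ref{alg}, then the algorithm is $(\alpha,\beta)$-accurate.
\end{lemma}

\begin{proof}
Each pass through step 1 uses at most two tests and ends with a click or an answer. So we have a $(T,K)$-strategy. Assume the event of Theorem~\ref{thm:transfer}. The two silent tests that precede an answer give $|\tr(A(\rho_Y-\sigma))|\le3\alpha/4+\gamma=\alpha$.

It remains to rule out an abort. Let $C_k$ and $\sigma_k$ be the observable and the hypothesis used by the test that gave the $k$th click. Its conclusion gives
\[
\tr\big(C_k(\rho_Y-\sigma_k)\big)\ge3\alpha/4-\gamma=\alpha/2 .
\]
The same state $\rho_Y$ appears for every $k$. If there were $K$ clicks, Lemma~\ref{lem:mmw} with $\eta=\alpha/4$ would give $K\alpha/2\le K\alpha/4+4\ln d/\alpha$. This means $K\le16\ln d/\alpha^2$, contrary to the choice of $K$.
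\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be as in Algorithm~\ref{alg}. If $m\ge\sqrt K$, then $T\le4m^2$. The assumption on $n$ then implies \eqref{eq:n}, and Lemma~\ref{lem:alg} applies.

If $m<\sqrt K$, we use Theorem~\ref{thm:dimfree} instead. Since $K\ge\alpha^{-2}$, we have $q=O(K^{1/4})$ and $mq=O(K^{3/4})$. Hence $\sqrt{mq}\,\log(mq/\beta)=O(\sqrt K\log(1/\beta))$, and the assumption on $n$ again suffices.
\end{proof}

\subsection{A Negative Result for General Reductions}\label{sec:negative}

One might hope that every i.i.d.\ learning algorithm extends to arbitrary sources at a cost polylogarithmic in $d$. Purity is a simple counterexample. The swap test estimates it to constant accuracy from $O(1)$ independent copies.

\begin{claim}
Suppose that on every input a mechanism estimates $\tr(\rho_Y^2)$ to within $1/5$ with probability at least $2/3$. Then $n\ge d-1$.
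\end{claim}

\begin{proof}
On each pure input $\psi^{\otimes2n}$, the estimate is at least $4/5$ with probability at least $2/3$. The same is therefore true on the Haar mixture of these inputs.

Any $k$ registers of the mixture have state $S_k/\tr S_k$, where $S_k$ projects on the symmetric subspace and $\tr S_k=\binom{k+d-1}k$. We have $S_{n+1}\preceq S_n\otimes I$. So after any measurement of the training registers, the conditional state of each held-out register is at most
\[
\frac{\tr S_n}{\tr S_{n+1}}\,I=\frac{n+1}{n+d}\,I .
\]
If $n\le d-2$, then $\tr(\rho_Y^2)\le1/2$ for every record, and the mechanism errs with probability at least $2/3$.
\end{proof}

\section{Unconditional Accuracy via Transcript Compression}

In this section $\rho$ is a state of all $2n$ registers. For an observable $A$ on $\C^d$, let $\bar A_{\rm all}$ be its average over these registers, and let $A(\rho)=\tr(\bar A_{\rm all}\,\rho)$.

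\begin{definition}
Let $\kappa\ge2$. The state $\rho$ is \emph{$\kappa$-concentrated} if, for every observable $A$ on $\C^d$ and every $u>0$,
\[
\Pr\nolimits_\rho\big[\,|\bar A_{\rm all}-A(\rho)|>u\,\big]\le2e^{-nu^2/\kappa}.
\]
\end{definition}

Algorithm~\ref{alg} has few possible transcripts, so we can take a union bound over all queries it could ever receive. This is the description-length argument of \citet{DFHPRR15b}, which \citet{KSS22} extended to concentrated queries on correlated classical data. It applies here because the held-out registers are never measured.

\begin{theorem}\label{thm:conc}
Run Algorithm~\ref{alg} on a $\kappa$-concentrated state $\rho$, against an adversary whose queries depend only on the test outcomes and on independent coins. Let $Q=(T+1)^{K+1}$, or $Q=m$ if the queries are fixed in advance. Suppose that $n$ satisfies \eqref{eq:n} and
\[
n\ge\frac\kappa{\alpha^2}\ln\frac{8Q}{\alpha\beta}.
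\]
Then with probability at least $1-2\beta$, all queries are answered and $|a_t-A_t(\rho)|\le4\alpha$ for all $t$.
\end{theorem}

\begin{proof}
Fix the adversary's coins. Each query is determined by the earlier test outcomes. These form a binary string of length at most $T$ with at most $K$ ones. So all queries come from a fixed set of at most $Q$ observables. Fix $A$ in this set, and let
\[
p(Y)=\Pr\nolimits_{\omega_Y}\big[\,|\bar A-A(\rho)|>2\alpha\,\big].
\]
The average of $\omega_Y$ over $Y$ is the initial state of a random held-out half. We can therefore compute $\E p(Y)$ by measuring $A$ on every register of $\rho$ and then choosing one result from each pair at random. By Hoeffding's inequality, the average of the chosen results differs from the average of all results by more than $\alpha$ with probability at most $2e^{-n\alpha^2/2}$. Together with concentration, this gives
\[
\E p(Y)\le4e^{-n\alpha^2/\kappa}\le\frac{\alpha\beta}{2Q}.
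\]
By Markov's inequality and a union bound, with probability at least $1-\beta$ we have $p(Y)\le\alpha/2$ for every $A$ in the set. In that case $|\tr(A\rho_Y)-A(\rho)|\le2\alpha+2p(Y)\le3\alpha$ for every such $A$. Combining this with Lemma~\ref{lem:alg} proves the theorem.
\end{proof}

\appendix
\section{Deferred proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mmw}]
Let $Z_k=\tr\exp(\eta\sum_{i<k}C_i)$, so that $Z_1=d$. We have $e^{\eta C_k}\preceq(1+\eta^2)I+\eta C_k$. The Golden--Thompson inequality states that $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ for Hermitian $X,X'$. Together they give
\[
Z_{k+1}\le Z_k\tr(\sigma_ke^{\eta C_k})\le Z_k\exp\big(\eta\tr(C_k\sigma_k)+\eta^2\big).
\]
On the other hand, $\ln Z_{K+1}$ is at least the largest eigenvalue of $\eta\sum_kC_k$. Hence
\[
\eta\sum_{k=1}^K\tr(C_k\rho)\le\ln Z_{K+1}\le\ln d+\eta\sum_{k=1}^K\tr(C_k\sigma_k)+\eta^2K .
\]
Dividing by $\eta$ proves the lemma.
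\end{proof}

\end{document}
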